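# A SHORT PROOF OF THE FINITE CHARACTERIZATION OF K-MATRICES IN DIMENSIONS LESS THAN FOUR

Claude

*Autonomous unpublished manuscript*

A real square matrix is a K-matrix if each of its feasible linear complementarity problems is solvable. Fredricksen, Watson and Murty showed that in dimension three this property is decided by an explicit finite set of test vectors. A short, elementary proof of their theorem is given, with the same test set and no nondegeneracy assumption. The argument also settles dimension two, and gives a set of six test vectors for $3\times3$ matrices whose principal minors are all nonzero.

*Key words:* Linear complementarity problem, K-matrix, $Q_0$-matrix, complementary cone, finite test set.

## 1. Introduction

Write $E^n$ for Euclidean $n$-space, $I$ for the identity matrix, and $M_j$ for column $j$ of a matrix $M\in E^{n\times n}$. The set of nonnegative combinations of vectors $v_1,\dots,v_k$ is the cone $C(v_1,\dots,v_k)$. For $q\in E^n$, the linear complementarity problem $(q,M)$ asks for $w,z\in E^n$ with

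$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\quad w^{\mathrm T}z=0 .$$

It is *feasible* if all but the last of these conditions can be met. When feasibility always implies solvability, $M$ is a *K-matrix*, or $Q_0$-matrix. When $(q,M)$ is solvable for every $q$, $M$ is a *Q-matrix*.

The question is geometric. An *arrangement* in $E^n$ consists of $n$ pairs of vectors $U_i,V_i$, called *generators*. A *complementary cone* is spanned by one generator from each pair. A vector is *covered* if it lies in a complementary cone, and *feasible* if it lies in the cone of all $2n$ generators. A *K-arrangement* is one in which every feasible vector is covered. Thus $M$ is a K-matrix exactly when the pairs $I_i,-M_i$ form a K-arrangement. Neither the covered nor the feasible vectors change if a generator is multiplied by a positive number, or if a zero generator is replaced by its partner. Every matrix therefore reduces to an arrangement of unit vectors.

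Doverspike and Lemke [2] gave a partial characterization of K-matrices, and Aganagic and Cottle [1] characterized those with nonnegative principal minors. Kelly and Watson [5] studied Q-matrices through stars and visibility sets on the sphere. With those tools, Fredricksen, Watson and Murty [3, Theorem 9] found a finite test set for K-arrangements in $E^3$. Their proof runs through eleven cases and subcases, and uses figures to classify the cells that four points determine on the sphere. I have found no other proof in the literature. Ghorbal and Kozaily [4] obtained a different criterion for the Q-property in dimension three, namely that each generator have a covered neighborhood, again by case analysis.

The proof below takes a minimal simplicial cone containing an uncovered vector. One comparison of coefficients then produces an uncovered triangle with a test point inside it. No classification of cells is needed, and coincident, antipodal or coplanar generators need no separate treatment.

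Two ideas are retained from [3]: the sum $U_i+V_i$ controls the whole cone $C(U_i,V_i)$, and a cell is left uncovered when it contains the antipodes of both members of a pair. Lemma 1 is the familiar minimum ratio test of linear programming, and Lemma 2 is a form of the visibility argument of [5] and [3]. Both are proved here. The only result quoted is Carathéodory's theorem: *a vector in the cone of a finite set lies in the cone of a linearly independent subset.*

Section 2 treats dimension two, Section 3 proves the main theorem, and Section 4 derives the smaller test set for matrices with nonzero principal minors. In dimension one every arrangement is a K-arrangement.

## 2. The two-dimensional theorem

**Lemma 1.** *Let $y=\sum_j\lambda_jv_j$, where at least one $\lambda_j$ is positive. Then each $q\in C(v_1,\dots,v_k)$ lies in a cone obtained by substituting $y$ for some $v_j$ with $\lambda_j>0$.*

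**Proof.** Write $q=\sum_j\mu_jv_j$ with all $\mu_j\ge0$, and let $t=\min\{\mu_j/\lambda_j\mid\lambda_j>0\}$. Then $q=ty+\sum_j(\mu_j-t\lambda_j)v_j$. All these coefficients are nonnegative, and that of $v_j$ vanishes for an index attaining the minimum. □

**Theorem 1** ([3, Theorem 1]). *An arrangement in $E^2$ is a K-arrangement iff $U_1+V_1$ and $U_2+V_2$ are covered.*

**Proof.** The sums are feasible, so the condition is necessary. For the converse it suffices, by Carathéodory's theorem, to cover $C(a,a')$ for each pair $a,a'$. With suitable labels, $a+a'=\alpha a+\beta b$, where $\alpha,\beta\ge0$ and $b$ belongs to the other pair. Lemma 1 with $y=\beta b=(1-\alpha)a+a'$ gives $C(a,a')\subset C(a,b)\cup C(a',b)$. □

## 3. The three-dimensional theorem

Let $U_i,V_i$, $i=1,2,3$, be points of the unit sphere $S^2$. The segment joining $u,v\in S^2$ is $\overline{uv}=C(u,v)\cap S^2$. As in [3], the segment joining antipodal points consists of those two points.

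**Definition** ([3]). For each $i$, let $A_1,\dots,A_4$ be the generators of the two pairs other than $U_i,V_i$. The set $P^i$ consists of $U_i+V_i$ and four further vectors.

(a) If $\overline{A_jA_k}$ meets $\overline{A_lA_m}$ for some distinct $j,k,l,m$, choose such indices and a common point $R$. The four vectors are $A_g+A_h+R$ with $g\in\{j,k\}$ and $h\in\{l,m\}$.

(b) Otherwise they are the four sums of three of $A_1,\dots,A_4$.

The choices in (a) may be made arbitrarily.

For $G\subset E^3$ and $d\in E^3$, put $G+C(d)=\{g+td\mid g\in G,\ t\ge0\}$.

**Lemma 2.** *Let $T\subset E^3$ be a closed convex cone. If $G+C(d)$ contains the boundary of $T$ but not all of $T$, then $-d\in T$.*

**Proof.** Take $q\in T$ outside $G+C(d)$. No point $q-td$ with $t\ge0$ lies in $G+C(d)$, for otherwise $q$ would too. This half-line therefore misses the boundary of $T$ and stays in $T$. Hence $-d=\lim_{t\to\infty}(q-td)/t\in T$. □

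**Theorem 2** ([3, Theorem 9]). *An arrangement of unit vectors in $E^3$ is a K-arrangement iff every vector of $P^1\cup P^2\cup P^3$ is covered.*

In [3] cones are identified with their intersections with $S^2$. The union of two stars in the statement there is the set of covered points. The union of all spherical simplices on the generators is, by Carathéodory's theorem, the set of feasible points. So the two statements are the same.

**Proof.** Every test vector is feasible, which gives necessity. For sufficiency, suppose that the three sums $U_i+V_i$ are covered and that some feasible $q$ is not. We find an uncovered test vector.

*Step 1. A minimal cone containing $q$.* By Carathéodory's theorem, $q$ lies in a cone spanned by linearly independent generators. Among the finitely many such cones containing $q$, let $T$ be minimal under inclusion. Since $q$ is not covered, the generators spanning $T$ include a pair $a,a'$. Call the other pairs $b,b'$ and $c,c'$. As $a+a'$ is covered, the labels within the pairs can be chosen so that

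$$a+a'=\alpha a+\beta b'+\gamma c',\qquad \alpha,\beta,\gamma\ge0. \tag{1}$$

Lemma 1 with $y=\beta b'+\gamma c'=(1-\alpha)a+a'$ gives

$$C(a,a')\subset C(a,b',c')\cup C(a',b',c'). \tag{2}$$

Adding nonnegative multiples of $b'$ and $c'$ shows that all of $C(a,a',b',c')$ is covered. So $T$ has a third spanning generator, which is $b$ or $c$. By symmetry assume $T=C(a,a',b)$. Put

$$G=C(a,b)\cup C(a,b')\cup C(a',b)\cup C(a',b').$$

The set of covered vectors is the union of $G+C(c)$ and $G+C(c')$.

*Step 2. Cutting $T$ down.* The faces $C(a,b)$ and $C(a',b)$ of $T$ lie in $G$, and the third face lies in $G+C(c')$ by (2). Hence $-c'\in T$ by Lemma 2. Expand $b'$ in the basis $a,a',b$ as $b'=-\sigma a+\rho a'+\tau b$. Then (1) becomes

$$-\gamma c'=(\alpha-1-\beta\sigma)\,a+(\beta\rho-1)\,a'+\beta\tau\, b ,$$

and the three coefficients on the right are nonnegative. The second gives $\beta>0$ and $\rho>0$, and the third then gives $\tau\ge0$. If $\sigma$ were negative, $b'$ would lie in $T$ and have at least two positive coordinates. Lemma 1 with $y=b'$ would then put $q$ in a strictly smaller cone spanned by independent generators. So $\sigma\ge0$, and the first coefficient gives $\alpha\ge1$. Define

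$$r=\sigma a+b'=\rho a'+\tau b. \tag{3}$$

By Lemma 1 with $y=r$, the vector $q$ lies in $C(a,b,r)$ or in $C(a,a',r)$. The latter cone is covered, because $a$, $r$ and $a'=(\alpha-1)a+\beta b'+\gamma c'$ all belong to $C(a,b',c')$. Therefore

$$q\in\Delta:=C(a,b,r).$$

*Step 3. No interior point of $\Delta$ is covered.* Since $\rho>0$, the vectors $a,b,r$ form a basis. By (3) the three faces of $\Delta$ lie in $G$, so Lemma 2 gives $-c\in\Delta$ and $-c'\in\Delta$. In coordinates $(x_1,x_2,x_3)$ relative to $a,b,r$,

$$a=(1,0,0),\quad b=(0,1,0),\quad a'=\tfrac1\rho(0,-\tau,1),\quad b'=(-\sigma,0,1). \tag{4}$$

A nonnegative combination of these four vectors can have three positive coordinates only if it uses $a$, $b$ and at least one more. Thus $G$ misses the interior of $\Delta$. If $p$ is interior to $\Delta$, then so are $p-tc$ and $p-tc'$ for all $t\ge0$. None of these points is in $G$, so $p$ is not covered.

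*Step 4. The interior of $\Delta$ contains a test vector.* Let $c,c'$ be the $i$th pair. By (3), $\overline{ab'}$ meets $\overline{a'b}$, so $P^i$ is given by clause (a). For the three ways of pairing off $a,a',b,b'$, (4) shows that

- $x_3=0$ on $\overline{ab}$, while $x_3>0$ on $\overline{a'b'}$;
- $x_2=0$ on $\overline{ab'}$, while $x_1=0$ on $\overline{a'b}$;
- $x_1\ge0\ge x_2$ on $\overline{aa'}$, while $x_1\le0\le x_2$ on $\overline{bb'}$.

Also $x_3\ge0$ on all six segments. Hence, whatever choices were made in (a), the points $a$ and $b$ are ends of different segments and $R=r/\|r\|$. So $P^i$ contains $a+b+R$, which is interior to $\Delta$ and is not covered. □

The proof shows that the four vectors of clause (b) may be omitted. Note also that Steps 1–3 make no use of the lengths of the generators.

As an illustration, take the matrix

$$M=\begin{bmatrix}1&-2&1\\2&-2&1\\2&-1&-1\end{bmatrix},$$

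used in [3] to show that the three sums alone do not suffice. Here (1) reads $I_1-M_1=-2M_1-M_2+I_3$, and

$$a=-M_1,\qquad b=I_2,\qquad r=(\tfrac32,1,0)^{\mathrm T}.$$

The uncovered vector $(2,2,-2)^{\mathrm T}$ given in [3] is the interior point $a+2b+2r$ of $\Delta$.

## 4. Matrices with nonzero principal minors

When no complementary cone is degenerate, the points $R$ need not be computed.

**Theorem 3.** *Let all principal minors of $M\in E^{3\times3}$ be nonzero. Then $M$ is a K-matrix iff $(q,M)$ is solvable for every feasible $q$ among the six vectors $I_i-M_i$ and $-I_i$, $i=1,2,3$.*

**Proof.** Necessity is immediate. The vectors $I_i-M_i$ are always feasible, so suppose that they are covered and that $M$ is not a K-matrix. Apply Steps 1–3 to the pairs $I_i,-M_i$. One of $c,c'$ is a column $I_i$, so $-I_i$ lies in $\Delta$ and is feasible.

If $-I_i$ were on the boundary of $\Delta$, it would lie in $G$, and three generators, one from each pair, would be linearly dependent. But up to sign their determinant is $1$ or a principal minor of $M$. So $-I_i$ is interior to $\Delta$ and is not covered. □

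**Counterexample to Theorem 3 when a principal minor vanishes.** Let

$$M=\begin{bmatrix}0&-1&0\\1&-2&0\\1&-1&-1\end{bmatrix}\quad\text{and}\quad q=\begin{bmatrix}1\\1\\-1\end{bmatrix}.$$

The vector $-I_1$ is infeasible, since no generator has a negative first entry. The other five test vectors are covered: $I_2-M_2$ and $I_3-M_3$ are nonnegative, and

$$I_1-M_1=-3M_1-M_2+I_3,\qquad -I_2=-M_1+I_3,\qquad -I_3=-M_1+I_2 .$$

Now $q=I_1+2I_2-M_1$ is feasible. In a solution of $(q,M)$, the condition $w_3\ge0$ would force $z_1\ge1+z_2>0$. Complementarity would then give, in turn, $w_1=0$, $z_2=1$, $w_2=0$ and $z_1=1$, contradicting $z_1\ge 1+z_2$. So $M$ is not a K-matrix.
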